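\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\bo}{\mathbf o}
\newcommand{\bs}{\mathbf s}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\pos}[1]{[#1]_+}
\newcommand{\ind}[1]{\mathbb I_{#1}}
\newcommand{\dd}{\,\mathrm d}

\title{An Optimal $(k/(2k-1)-\varepsilon)$-Approximation for $k$-Submodular
Maximization under Multiple Knapsacks for Every $k\ge5$}
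\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the approximation threshold of nonnegative non-monotone
$k$-submodular maximization under $d$ knapsack constraints for every $k\ge5$.
A randomized algorithm reaches $k/(2k-1)-\varepsilon$, which matches the oracle
bound for the unconstrained problem. The condition $k\ge5$ is necessary. For
$k=3,4$ we obtain $5/9-\varepsilon$ and prove that the threshold is strictly
below $k/(2k-1)$, already under a cardinality constraint. The algorithm makes
$\mathcal A(d,\varepsilon)(nk+1)^{\lceil1.3d\rceil+3}$ value queries on $n$
elements, so its exponent is independent of $\varepsilon$. The previous result,
by Chen, Gao, Jiang, and Yang~\cite{source}, has ratio $1/2-\varepsilon$ and
exponent $O(d\log(2d)/\varepsilon^2)$. Our ratios also hold under a matroid
constraint. The main new ingredient is a potential that uses the nonnegativity
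of the objective at points far outside the budgets.
\end{abstract}

\section{Introduction}\label{sec:intro}
In $k$-submodular maximization, each element of a ground set is either left out
or given one of $k$ labels. Marginal gains diminish as the labeling grows. A gain
may be negative, but the gains of two labels of the same element always have a
nonnegative sum. Knapsack constraints limit the total cost of the labeled
elements in each of $d$ resources.

Chen, Gao, Jiang, and Yang~\cite{source} gave a $(1/2-\varepsilon)$-approximation
for fixed $d$. They asked whether more is possible for fixed $k\ge3$, and whether
their enumeration can be made cheaper. No algorithm with polynomially many
queries beats $k/(2k-1)$, even without constraints~\cite{chen}. We answer both
questions and find exactly the values of $k$ for which this bound can be
approached. Put
\[
\alpha_2=\frac12,\qquad \alpha_3=\alpha_4=\frac59,\qquad
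\alpha_k=\frac{k}{2k-1}\quad(k\ge5).
\]

\begin{theorem}[Main result, informal]\label{thm:informal}
For $k\ge2$, $d\ge1$, and $\varepsilon>0$, nonnegative $k$-submodular
maximization under $d$ knapsack constraints has a randomized
$(\alpha_k-\varepsilon)$-approximation with at most
\[
\mathcal A(d,\varepsilon)(nk+1)^{\lceil1.3d\rceil+3}
\]
value queries. The constant $\alpha_k$ is optimal for $k=2$ and for every
$k\ge5$. For $k=3,4$, the optimal constant is strictly smaller than $k/(2k-1)$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:hard} are the formal statements, and
Table~\ref{tab:results} compares them with earlier bounds. Unlike the algorithm
of~\cite{source}, ours samples the multilinear extension and rounds a fractional
point. The exact thresholds for $k=3$ and $k=4$ remain open. We place them in
$[5/9,\,0.5847]$ and $[5/9,\,4/7)$, respectively.

\begin{table}[tbp]
\centering\small
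\caption{Bounds for non-monotone objectives, with arbitrarily small losses omitted.}
\label{tab:results}
\begin{tabular}{@{}lllll@{}}
\toprule
& $k=2$ & $k=3$ & $k=4$ & $k\ge5$\\
\midrule
Ratio, $d$ knapsacks~\cite{source} & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Ratio, one matroid~\cite{wwy} & $0.48$ & $0.48$ & $0.48$ & $0.48$\\
\textbf{Ratio, either constraint (this work)} & $1/2$ & $5/9$ & $5/9$ & $k/(2k-1)$\\
\midrule
Oracle bound~\cite{fmv,wz,chen} & $1/2$ & $3/5$ & $4/7$ & $k/(2k-1)$\\
\textbf{Oracle bound (this work)} & & $0.5847$ & below $4/7$ & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical overview}
We use the linearization framework of Aggarwal~\cite{aggarwal}. The algorithm
holds a \emph{belief} $\pi$, which is a feasible fractional guess of the optimum.
From $\pi$ it builds a point $x$ that selects no element with larger probability
than $\pi$ does. It also builds a linear bound on the shortfall of $x$ against
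any labeling. This bound is nonpositive at $\pi$, so online gradient ascent on
$\pi$ makes the average shortfall small.

The bound comes from a potential $tF(z)+(1-t)F(x)$, where $F$ is the multilinear
extension and $z$ fills the unused mass of $x$ with optimum labels. We grow $x$
while lowering $t$ from $\alpha_k$ to zero. The difficult elements have a small
belief concentrated on one label. Adding that label may decrease $F(z)$. Mass on
other labels protects against this, but at ratio $5/9$ full protection exceeds
the budget. The obstacle is real: if only $f(\zero)\ge0$ is assumed, no ratio
above $0.537<\alpha_7$ is possible (Remark~\ref{rem:sign}).

We overcome it with \emph{probes}. A probe is a copy of the pair $(x,z)$ in which
the difficult elements carry much more of their favored label than the budget
permits. Since $F\ge0$, the $x$-part of a probe enters the potential for free.
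Later we close the probe by removing the extra mass from both parts. If the
favored label is harmful, closing recovers value twice, although opening was paid
for once. The difference covers the missing protection. Our lower bound for
$k=3,4$ is built on the same interaction.

Finally, the bound keeps a constant multiple of the value of a guessed prefix.
With $O(d)$ guessed elements, this pays for deleting one optimum element per
resource. The deletions create slack, after which it suffices to guess rounded
costs.

\subsection{Related work}
\paragraph{Unconstrained maximization.}
The $k$-submodular model is due to Huber and Kolmogorov~\cite{hk}, and its
description by marginals to Ward and \v Zivn\'y~\cite{wz}. Iwata, Tanigawa, and
Yoshida~\cite{ity} obtained $1/2$ in general and $k/(2k-1)$ for monotone
objectives. Oshima~\cite{oshima} passed $1/2$ for $k\ge3$.
Aggarwal~\cite{aggarwal} reached $k/(2k-1)$ for $k\ge5$ and $(\sqrt{17}-3)/2$
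for $k=3,4$. Chen~\cite{chen} proved the oracle bound $k/(2k-1)$.

\paragraph{Knapsack and matroid constraints.}
Zhou, Huang, and Wang~\cite{zhw} developed the multilinear approach and obtained
$1/3-\varepsilon$. Aggarwal~\cite{aggarwal} raised this to $0.4541$ for $k\ge3$,
with larger ratios when the constraint is loose. Chen et al.~\cite{top2} obtained
$1/2$ for one knapsack, and~\cite{source} extends their analysis to several. For a
matroid, Wang, Wang, and Yang~\cite{wwy} obtained $0.48$.

\paragraph{Relation to earlier analyses.}
Hybrids of the current solution and the optimum come from~\cite{bfns,ity}. A
comparison term with a decreasing coefficient appears in the Bellman potentials
of~\cite{top2,source}. The reduction to online linear optimization, the cone of
balanced vectors, and the use of rules that depend only on the belief
follow~\cite{aggarwal}; see also~\cite{soma,pa}. For beliefs of total mass one,
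Lemma~\ref{lem:dense} is a form of Aggarwal's unconstrained rule. Paying for
discarded elements with the value of a prefix is used in~\cite{source,aggarwal}.
Enumeration with rounding is due to~\cite{kst}. Creating slack and passing to a
partition matroid follows~\cite{gnr,dr}, where the exponent in~\cite{dr} depends
on~$\varepsilon$.

\paragraph{Oracle bounds.}
We use Vondr\'ak's symmetry-gap smoothing~\cite{vondrak} with the first-order
balance condition of~\cite{dr}. One component of our hard function is a
perturbation of Chen's kernel~\cite{chen}.

\paragraph{Organization.}
Section~\ref{sec:prelim} states two rules for a single element.
Section~\ref{sec:core} combines them with the probes.
Sections~\ref{sec:alg} and~\ref{sec:impl} present and analyze the algorithm, and
Section~\ref{sec:hard} proves the lower bounds. The appendices prove the rules and
verify the mass bounds.

\section{Preliminaries}\label{sec:prelim}
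Let $|V|=n$. A labeling is a map $\bs:V\to\{0,\dots,k\}$, where $0$ means
unselected. Write $\Delta_{e,i}f(\bs)$ for the gain from giving label $i$ to an
unselected element $e$. Call $v\in\R^k$ \emph{pairwise monotone} if $v_i+v_j\ge0$
for $i\ne j$. By~\cite{wz}, $f$ is $k$-submodular if and only if each vector
$(\Delta_{e,i}f(\bs))_i$ is pairwise monotone and does not increase when $\bs$ is
extended. We have a value oracle for $f\ge0$. A labeling is feasible if its
selected elements satisfy $\sum_ec_{j,e}\le1$ for $j=1,\dots,d$, where
$c_{j,e}\ge0$. Elements that are infeasible alone are discarded, after which a
zero budget is vacuous. The optimal value is $\OPT$.

Let $|q|$ be the coordinate sum of $q$ and let $\cS=\{q\in\R^k_+:|q|\le1\}$. For
$x\in\cS^V$, let $F(x)$ be the expected value of $f$ when each $e$ independently
takes label $i$ with probability $x_{e,i}$. The partial derivatives of $F$ are
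expected marginals. Hence $F\ge0$, the gradient $\nabla F$ is coordinatewise
nonincreasing, and each block $\nabla_eF$ is pairwise monotone.

Write $\one_i$ for a unit vector of $\R^k$, with the conventions $\one_0=0$ and
$v_0=0$. A vector $b\ge0$ is \emph{balanced} if $2b_i\le|b|$ for every $i$. Such a
vector is a nonnegative combination of vectors $\one_i+\one_j$ with $i\ne j$: lay
out its coordinates as arcs of a circle and pair antipodal points. Therefore
$b\cdot v\ge0$ for pairwise monotone $v$. For $k\ge3$, put
$\ell=(\one_2+\one_3)/2$ and $v_\ell=\ell\cdot v$. Both $\ell$ and $\one_1+\ell$
are balanced.

\subsection{Two local rules}
Fix one element and a belief $\pi\in\cS$. Rename its labels so that
$\pi_1\ge\dots\ge\pi_k$. Table~\ref{tab:notation} lists the derived quantities.

\begin{table}[htb]
\centering\small
\caption{Notation for one element.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
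\toprule
Symbol & Meaning\\
\midrule
$y=|\pi|$, \ $\pi_0=1-y$ & Belief that the element is selected, and unselected.\\
$p=\pi_1$, \ $\eta=y-p$ & Belief in the favored label, and in the other labels.\\
$\delta=\pos{p-\eta}$, \ $\theta=\delta\pos{1-2\delta}$ & Imbalance, and its cost; always $\theta\le1/8$.\\
$\pi^\circ=\pi-\delta\one_1$, \ $\nu=y-\delta$ & Balanced part of $\pi$, and its mass.\\
$\pi^*=\pi^\circ+\delta\ell$ & Mirror of $\pi$; it is balanced.\\
$J(t)=(y+t\theta)/(1-t-ty)$ & Mass rate at weight $t$.\\
\bottomrule
\end{tabular}
\end{table}

Sums over $o$ include $o=0$ unless stated otherwise. Suppose that the optimum
label is $o$ and the gradient is $v$. Adding $q$ while removing mass $|q|$ from
label $o$ loses value at rate $|q|v_o-q\cdot v$. We say that vectors
$\chi_0,\dots,\chi_k$ \emph{cover} $q$ if
\[
|q|v_o-q\cdot v\le\chi_o\cdot v
\qquad\text{for all $o$ and all pairwise monotone $v$.}
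\]
Write $\alpha=\alpha_k$ and $\kappa=(1-\alpha)/\alpha$. For $k\ge3$ we have
$\kappa=\max\{4/5,1-1/k\}$.

\begin{lemma}[General rule]\label{lem:rule}
Let $k\ge3$, $0\le t\le4/7$, and $1-t-ty>0$. Let $a\ge0$, let $b$ be balanced, and
let $c\ge-(1-p)ta\delta/(1-t)$. There are $u,h\ge0$ and a vector $q$, with
$q-u\one_1-h\ell$ balanced, such that the vectors
\[
\chi_1=(|q|-u)\one_1,\qquad \chi_o=|q|\one_o+(u-h)\ell\quad(o\ne1)
\]
cover $q$ and
\begin{gather}
(1-t)q-t\sum_o\pi_o\chi_o=a\pi+b+c\ell,\label{eq:identity}\\
u\ge\frac{a\delta}{1-t-t\eta},\qquad u-h=\frac{(1-t)u-c}{1-tp},\label{eq:uh}\\
|q|\le aJ+(1+tJ)\left(\frac{|b|}{1-t}+\frac{c}{1-tp}\right).\label{eq:mass}
\end{gather}
The outputs are linear in $(a,b,c)$.
\end{lemma}

\begin{lemma}[Rule for large beliefs]\label{lem:dense}
Let $k\ge3$ and $y\ge1/2$. There is $q\ge0$ with $|q|\le(1+4y)/5$, covered by
vectors $\chi_o\ge0$ with $|\chi_o|\le2|q|$, such that
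$\kappa q-\sum_o\pi_o\chi_o=(1-|q|)\pi$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rules}.

\section{A potential with probes}\label{sec:core}
This section proves the following inequality, which involves no constraint.

\begin{proposition}[Linear comparison]\label{prop:cert}
Let $\pi\in\cS^V$ satisfy $|\pi_e|\le1-\varepsilon$ for every $e$. There are a
point $x(\pi)\in\cS^V$, depending only on $\pi$, and numbers $C_e(o)$ such that
\begin{enumerate}
\item[(i)] $|x_e(\pi)|\le|\pi_e|$ for every $e$;
\item[(ii)] $\sum_o\pi_{e,o}C_e(o)\le0$ for every $e$;
\item[(iii)] $\alpha f(\bo)+0.43f(\zero)\le F(x(\pi))+\sum_eC_e(\bo(e))$ for every
labeling $\bo$.
\end{enumerate}
With $O(nk)$ queries one obtains unbiased estimates of all $C_e(o)$, each of
absolute value $O(M/\varepsilon)$, where $M$ is the largest value of a
single-element labeling.
\end{proposition}

We treat $k\ge3$ first. The point $x$ grows from $0$ in three stages. A stage has
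\emph{charges} $C_e(o)$ if, for every $\bo$, the potential drops during the stage
by at most $\sum_eC_e(\bo(e))$. The \emph{mean charge} of $e$ is
$\sum_o\pi_{e,o}C_e(o)$. We drop the index $e$ and write $o=\bo(e)$.

\subsection{The comparison points and the potential}
Set
\[
\gamma=0.075,\quad\gamma'=0.0765,\quad w(t)=\frac{\gamma t}{1-t},\quad
W(t)=\int_0^tw,\quad\omega=W(\alpha).
\]
Then $\omega\le\bar\omega:=W(5/9)=0.019153\ldots$, so
$\gamma/(1-\omega)\le\gamma'$ and $(1-\alpha)(1-\omega)\ge0.43$.
An element is \emph{light} if $y\le0.28$, \emph{heavy} if $y>1/2$, and
\emph{medium} otherwise. Put $\beta=\min\{1,13.3\delta\}$ for light elements and
$\beta=0$ for the others.

Let $r=1-|x|$ be the unused mass of an element. The weight $t$ equals $\alpha$
until the third stage, in which it decreases to $0$. Let $r(\tau)$ be the unused
mass in that stage when $t=\tau$, and put $\beta_\tau=\beta r(\tau)$. The path of
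$x$ will be defined without reference to $\beta_\tau$, so this is not circular.
For $0\le\tau\le t$, define, element by element,
\[
z=x+r\one_o,\qquad x^\tau=x+\beta_\tau\one_1,\qquad
z^\tau=x^\tau+(r-\beta_\tau)\one_o.
\]
These points lie in $\cS^V$ because $r\ge r(\tau)\ge\beta_\tau$. The pair
$(x^\tau,z^\tau)$ is the probe that is closed at weight $\tau$. The potential is
\begin{equation}\label{eq:potential}
\Psi=(1-W(t))\bigl[tF(z)+(1-t)F(x)\bigr]
+\int_0^t\bigl[tF(z^\tau)+(1-t)F(x^\tau)\bigr]w(\tau)\dd\tau.
\end{equation}
At $t=0$ it equals $F(x)$.

Let $g,g^\tau,v,v^\tau$ be the gradient blocks of the element at
$x,x^\tau,z,z^\tau$. Put $\bar g=(1-W)g+\int_0^tg^\tau w$, and define $\bar v$ in
the same way. All these vectors are pairwise monotone. Moreover, $v\le g$ and
$v^\tau\le g^\tau\le g$, so $\bar v\le\bar g\le g$. For balanced $b$,
\begin{equation}\label{eq:convert}
0\le b\cdot\bar g\le b\cdot g\le b\cdot\bar g/(1-\omega).
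\end{equation}
At any point above $x$, the derivative in label $i$ lies in $[-g_j,g_i]$ for every
$j\ne i$. For $o\ge2$, fix $o'\in\{2,3\}\setminus\{o\}$. Suppose that we remove
mass from label $o$, staying above $x$, and then add it to label $1$. The change
of $F$ per unit of mass lies in
\begin{equation}\label{eq:move}
[-(g_o+g_{o'}),\ g_1+g_{o'}].
\end{equation}

\subsection{Stage 1: opening the probes}
Only light elements move. Put $N=\alpha+(1-\alpha)(1-\omega)$ and
$t_0=\alpha/N<4/7$. The \emph{reserve} of a light element is
\begin{equation}\label{eq:reserve}
R=\delta\int_0^\alpha\bigl[\beta W(t)+(\gamma'-\beta\gamma)t\bigr]\dd t
=\delta\left[\frac{\gamma'\alpha^2}{2}-(1-\alpha)\beta\omega\right]\ge0.
\end{equation}
Here we used $\int_0^\alpha W=\int_0^\alpha(\alpha-t)w
=\gamma\alpha^2/2-(1-\alpha)\omega$.
Apply Lemma~\ref{lem:rule} at $t_0$ with
\[
a=0,\qquad Nb=\alpha\omega\beta\sum_{o\ge2}\pi_o(\one_o+\one_{o'}),\qquad
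Nc=(1-p)\alpha\omega\beta+R.
\]
Move along $x=sq$ for $s\in[0,1]$, and let $g^{(1)}$ be the final value of $g$.

\begin{lemma}[Opening]\label{lem:open}
Passing from $\alpha f(\bo)+(1-\alpha)(1-\omega)f(\zero)$ to the value of $\Psi$
after Stage~1 has mean charge at most $-Rg^{(1)}_\ell$ on a light element, and no
charge on the others.
\end{lemma}
\begin{proof}
We first check that $h-u\le\omega\beta$. By~\eqref{eq:uh}, it suffices that
$c\le\omega\beta(1-t_0p)$. This follows from
$R\le\omega\beta(1-\alpha)(1-\omega)$, which holds because
$\beta\ge\delta/0.28$ and $\omega\ge\gamma\alpha^2/2$. Thus
$\chi_o+\ind{o\ne1}\omega\beta\ell\ge0$ for every $o$, where $\mathbb I$ denotes
an indicator.

Let $\tilde z^\tau$ be $z$ with $s\beta_\tau\one_1$ added on every element with
$o=0$. Consider
\[
\alpha\Bigl[(1-\omega)F(z)+\int_0^\alpha F(\tilde z^\tau)w\Bigr]
+(1-\alpha)(1-\omega)F(x).
\]
At $s=0$ this is the stated initial value. Let $\tilde v^\tau$ be the gradient at
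$\tilde z^\tau$, and let $\tilde v=(1-\omega)v+\int\tilde v^\tau w\le g$. For
$o=0$, the added mass loses value at rate
\[
-\alpha\int\beta_\tau\tilde v^\tau_1w\le\alpha\beta\int\tilde v^\tau_\ell w
\le\alpha\omega\beta\tilde v_\ell,
\]
where the last step uses $\tilde v^\tau\le v$. The motion of $z$ loses at rate at
most $\alpha\chi_o\cdot\tilde v$. So the loss rate of an element is at most
\[
\bigl[\alpha(\chi_o+\ind{o\ne1}\omega\beta\ell)-(1-\alpha)(1-\omega)q\bigr]\cdot g.
\]
By~\eqref{eq:identity}, its mean is
$-(Nb+R\ell)\cdot g\le-(Nb+R\ell)\cdot g^{(1)}$.

At $s=1$, turn $\tilde z^\tau$ into $z^\tau$ by moving mass $\beta_\tau$ from
label $o$ to label $1$ on each element with $o\ge2$. By~\eqref{eq:move}, the
charge is $\alpha\omega\beta(g^{(1)}_o+g^{(1)}_{o'})$, with mean
$Nb\cdot g^{(1)}$. Finally, add $(1-\alpha)\int F(x^\tau)w$, which is nonnegative.
The result is $\Psi$.
\end{proof}

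\subsection{Stage 2: paying in advance for heavy elements}
A heavy element will be idle in Stage~3 until the weight reaches
$t_1=\min\{\alpha,0.8/(1+y)\}$. It pays for that interval now. Put
\[
a_0=\int_{t_1}^\alpha(1+\gamma't)\dd t,\quad
a_1=\int_{t_1}^\alpha\gamma't\dd t,\quad
a=\frac{a_0}{1-\omega},\quad b=\frac{a_1\pi^*+\omega a_0\delta\ell}{1-\omega}.
\]
Take $q$ and $\chi_o$ from Lemma~\ref{lem:dense}. Move all heavy elements
linearly from $0$ to
\begin{equation}\label{eq:heavy}
r_1\Bigl(\lambda q+\frac{b}{1-\alpha}\Bigr),\qquad
\lambda=\frac{a+|b|/\kappa}{\alpha(1-|q|)},
\end{equation}
where $r_1$ is chosen so that this vector has mass $1-r_1$. Let $g^{(2)}$ be the
final value of $g$.

\begin{lemma}[Advance payment]\label{lem:heavy}
Stage~2 has mean charge at most $-r_1(a_0\pi+a_1\pi^*)\cdot g^{(2)}$ on a heavy
element, and no charge on the others.
\end{lemma}
\begin{proof}
The balanced vector $b$ is covered by the vectors $|b|\one_o$. Since
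$\bar v\le\bar g$, the loss rate is at most
\[
r_1\bigl[\alpha\lambda\chi_o+|b|\one_o/\kappa-(1-\alpha)\lambda q-b\bigr]\cdot\bar g.
\]
Its mean is $-r_1(a\pi+b)\cdot\bar g$ by Lemma~\ref{lem:dense}. The vector
$\pi+\delta\ell$ is balanced, and $g^\tau\le g$. Hence
\[
(1-\omega)\pi\cdot g=\pi\cdot\bar g-\int\pi\cdot g^\tau w
\le\pi\cdot\bar g+\delta\int g^\tau_\ell w\le(\pi+\omega\delta\ell)\cdot\bar g.
\]
Together with~\eqref{eq:convert} for $\pi^*$, this gives
$(a\pi+b)\cdot\bar g\ge(a_0\pi+a_1\pi^*)\cdot g$. Finally, $g\ge g^{(2)}$.
\end{proof}

\subsection{Stage 3: lowering the weight and closing the probes}
Now $t$ decreases at unit speed. Each element that is not idle moves with the
velocity $q$ of Lemma~\ref{lem:rule}. With $m=\beta rw(t)$, the inputs are
$a=r(1+\gamma't)$ and
\begin{align*}
\text{light:}\quad&
b=rt\Bigl[(\gamma'-\beta\gamma)\pi^\circ
+\frac{\beta\gamma'}{1-t}\sum_{o\ge2}\pi_o(\one_1+\one_{o'})\Bigr],
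&&c=-\pi_0m;\\
\text{otherwise:}\quad& b=r\gamma't\,\pi^*,&&c=0.
\end{align*}
The condition on $c$ holds because $\beta\gamma\le0.9975\delta$. The velocity is
proportional to $r$, so $r$ stays positive. An idle element has $q=\chi_o=0$ and
$u=h=0$.

By~\eqref{eq:uh}, $u\ge h$, so $\chi_o\ge0$. We also need
\begin{equation}\label{eq:capacity}
m\le(1-W)t(u-h).
\end{equation}
This is trivial unless the element is light. In that case, \eqref{eq:uh} makes it
equivalent to $m(1-t+t\eta+Wt\pi_0)\le(1-W)t(1-t)u$. Use the lower bound on $u$
and the inequality $(1-t+t\eta+Wt)(1-t-t\eta)\le(1-t+Wt)(1-t)$. It then suffices
that
\[
0.9975\Bigl(1+\frac{Wt}{1-t}\Bigr)\le1-W+\gamma t,
\]
which follows from $W/(1-t)-\gamma t\le0.0025$. The left side of the last
inequality is convex, vanishes at $0$, and is below $0.0015$ at $5/9$.

\begin{lemma}[Descent]\label{lem:descent}
Stage~3 has mean charge at most $Rg^{(1)}_\ell$ on a light element, at most $0$ on
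a medium element, and at most $r_1(a_0\pi+a_1\pi^*)\cdot g^{(2)}$ on a heavy
element.
\end{lemma}
\begin{proof}
Differentiating~\eqref{eq:potential} gives three sources of loss.

\emph{Motion.} An element loses at rate
$t(|q|\bar v_o-q\cdot\bar v)-(1-t)q\cdot\bar g$.

\emph{Change of weight.} Weight passes from $z$ to $x$ and from $z^\tau$ to
$x^\tau$. Since the gradient is nonincreasing, an element contributes at most
$r\bar g_o-\int_0^t\beta_\tau g^\tau_ow$.

\emph{Closing the probe $\tau=t$.} The loss rate is $w(t)$ times
\begin{multline*}
t[F(z^t)-F(z)]+(1-t)[F(x^t)-F(x)]\\
=[F(z^t)-F(z)]+(1-t)[F(z)-F(x)]+(1-t)[F(x^t)-F(z^t)].
\end{multline*}
To pass from $z$ to $z^t$, first add mass $\beta r$ to label $1$ where $o=0$, and
then move mass where $o\ge2$. An element contributes at most $\beta rv_1$ in the
first case and $\beta r(g_1+g_{o'})$ in the second. In the second bracket an
element contributes at most $rg_o$.

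For the third bracket, choose for each $o\ge1$ a distribution $\mu_o$ on the
labels other than $o$, such that $\sum_{o\ge1}\pi_o\mu_o=\pi^*$. To do so, split
$\pi^\circ$ into pairs, send each label to its partner, and send the remaining
mass $\delta$ of label $1$ to $\ell$. Put $\mu_0=0$. An element then contributes
at most $(1-\beta)r\mu_o\cdot g$.

The only terms containing gradients at unknown points are the motion term and
$\ind{o=0}mv_1$. For $o=0$, the vector $q-(u-h)\one_1$ is balanced, so
\eqref{eq:capacity} gives
\begin{align*}
-tq\cdot\bar v+mv_1
&\le-\bigl[(1-W)t(u-h)-m\bigr]v_1-t(u-h)\int_0^tv^\tau_1w\\
&\le t(u-h)\bar g_\ell-mg_\ell\ \le\ t\chi_0\cdot\bar g-m\bar g_\ell.
\end{align*}
For $o\ge1$ we use the covering property. The loss rate of an element is therefore
at most
\begin{equation}\label{eq:rate}
\begin{aligned}
&\bigl[t\chi_o-\ind{o=0}m\ell-(1-t)q\bigr]\cdot\bar g\\
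&\quad+r\bar g_o-\int_0^t\beta_\tau g^\tau_ow+\ind{o\ge2}m(g_1+g_{o'})
+\gamma tr\bigl(g_o+(1-\beta)\mu_o\cdot g\bigr).
\end{aligned}
\end{equation}
Its integral is the charge.

By~\eqref{eq:identity}, the first line has mean $-(a\pi+b)\cdot\bar g$, unless the
element is idle. In the second line,
$-\pi\cdot g^\tau\le\delta g^\tau_\ell\le\delta g^{(1)}_\ell$.
Also, \eqref{eq:convert} gives
\begin{align*}
m(g_1+g_{o'})&\le\frac{\beta r\gamma't}{1-t}(\bar g_1+\bar g_{o'}),\\
\gamma(\pi+\pi^*-\beta\pi^*)\cdot g
&\le\bigl[\gamma'\pi+(\gamma'-\beta\gamma)\pi^*\bigr]\cdot\bar g,
\end{align*}
because $\pi+\pi^*$ is balanced. For an element that is not light, the second line
thus has mean at most $(a\pi+b)\cdot\bar g$. For a light element we must add
$\delta[\beta W+(\gamma'-\beta\gamma)t]g^{(1)}_\ell$, which integrates to
$Rg^{(1)}_\ell$. While a heavy element is idle, $r=r_1$ and $\bar g\le g^{(2)}$.
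Integrating over $[t_1,\alpha]$ gives its bound.
\end{proof}

\subsection{Completing the comparison}
\begin{lemma}[Mass]\label{lem:mass}
Every element ends with $r(0)\ge1-y$.
\end{lemma}
Appendix~\ref{app:mass} proves this by integrating~\eqref{eq:mass}.

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
For $k\ge3$, let $x(\pi)$ be the final point and add the charges of the three
stages. Lemma~\ref{lem:mass} gives (i). The mean charges in
Lemmas~\ref{lem:open}--\ref{lem:descent} cancel, which gives (ii). The initial and
final values of the potential give (iii).

For $k=2$, use only $\Psi=tF(z)+(1-t)F(x)$, with $t$ decreasing from $1/2$. Take
the velocity
\[
q=\lambda\Bigl[\delta\one_1+\frac{\pi^\circ+t\delta(1-p)(\one_1+\one_2)}{1-t}\Bigr],
\qquad\lambda=r+t|q|.
\]
It is covered by $\chi_1=(|q|-\lambda\delta)\one_1$ and
$\chi_o=|q|\one_o+\lambda\delta\one_2$ for $o\ne1$. The loss rate is at most
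$[t\chi_o+r\one_o-(1-t)q]\cdot g$, whose mean is zero. We have
$(1-t)|q|/\lambda=y+t\delta(1-2p)\le y(1+t\pi_0)$. Hence
\[
\frac{|q|}{r}\le\frac{y(1+t\pi_0)}{1-t-ty-t^2y\pi_0}\le\frac{y}{(1-t)(1-t-ty)}.
\]
Positivity of the denominators and the second inequality both follow from
$1-t-ty\ge t\pi_0$. The right side integrates to $-\ln(1-y)$ over $[0,1/2]$, which
gives (i).

In both cases the charges are integrals, over the stage, the time, and the probe
index, of gradients at points determined by $\pi$. The coefficient vectors have
$\ell_1$-norm $O(1/\varepsilon)$. Sample one such point, draw a labeling from it,
and evaluate all $nk$ marginals. Each marginal is at most $M$, and hence at least
$-M$ by pairwise monotonicity. This gives the estimates.
\end{proof}

\section{The algorithm}\label{sec:alg}
\subsection{Parameters}
Assume $\varepsilon\le1/4$, and set
\[
H=\lceil1.3d\rceil,\qquad\rho=\frac\varepsilon d,\qquad
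\rho'=\frac{\varepsilon^2\rho^2}{d^3},\qquad
T=\Bigl\lceil\frac{n^2k}{\varepsilon^4}\Bigr\rceil.
\]

\subsection{Prefixes and cost profiles}
A \emph{prefix} is a feasible labeling $\bY$ with at most $H$ selected elements.
On the other elements, let $f_\bY(\bs)$ be the value of $\bY$ extended by $\bs$.
This function is nonnegative and $k$-submodular, and $f_\bY(\zero)=f(\bY)$.
Discard the elements that do not fit together with $\bY$, and scale the positive
remaining budgets to one.

An element is \emph{big} if one of its costs now exceeds $\rho'$, and \emph{small}
otherwise. A feasible set has at most $d/\rho'$ big elements. Round the costs of
big elements up to multiples of $\rho\rho'/(2d)$, and group these elements into
classes $G$ by their rounded cost vector $(\hat c_{j,G})_j$. A \emph{profile}
consists of integers $n_G\ge0$ with $\sum_Gn_G\le d/\rho'$ and
$B_j:=1-\rho/2-\sum_Gn_G\hat c_{j,G}\ge0$ for every $j$. It defines the polytope
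\[
P=\Bigl\{y\in[0,1]^V:\ \sum_{e\in G}y_e\le n_G\ \ \forall G,\quad
\sum_{e\text{ small}}c_{j,e}y_e\le B_j\ \ \forall j\Bigr\}.
\]
The number of profiles is bounded in terms of $d$ and $\varepsilon$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} For every prefix $\bY$ and every profile, do the
following with objective $f_\bY$.
\begin{enumerate}\itemsep0pt
\item Let $\mathcal K=\{\pi\ge0:(|\pi_e|)_e\in(1-\varepsilon)P\}$. Run $T$ steps
of projected online gradient ascent on $\mathcal K$. At the iterate $\pi$, use
estimates of $(C_e(i)-C_e(0))_{e,i}$ as the gradient.
\item Choose a uniformly random iterate $\pi$, and put $x=x(\pi)$.
\item Select each small element independently with probability $|x_e|$. Select big
elements by swap rounding of $(|x_e|)$ in the partition matroid with capacities
$n_G$. Give each selected element an independent label with law $x_e/|x_e|$.
\item Record $\bY$, and record its extension by this labeling if it is feasible.
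\end{enumerate}
Return the best recorded labeling.
\smallskip\hrule

\section{Approximation and query complexity}\label{sec:impl}
We use two standard results. First, consider $T$ steps of projected online
gradient ascent on a convex set of diameter $D$, with unbiased gradient estimates
of norm at most $L$. Against any fixed point, its expected average regret for
affine payoffs is $O(DL/\sqrt T)$~\cite{zinkevich}. Second, given a point $y$ of a
matroid polytope, swap rounding returns a random independent set. For every
submodular set function, its expected value is at least that of independent
rounding with marginals $y$~\cite{cvz}. We apply this to the expected value of $f$
after the selected elements draw their labels, which is a submodular function of
the selected set~\cite{zhw}.

\begin{lemma}[Fractional guarantee]\label{lem:frac}
Let $P\subseteq[0,1]^V$ be any down-closed polytope, and let $\bo$ be a labeling
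whose selected set has its indicator in $P$. Steps 1 and 2, run with objective
$f$, use $O(n^3k^2/\varepsilon^4)$ queries. They return $x$ with $(|x_e|)_e\in P$
and
\[
\E F(x)\ge(1-\varepsilon)\alpha f(\bo)+0.43f(\zero)-O(\varepsilon M).
\]
\end{lemma}
\begin{proof}
The payoff at the iterate $\pi$ is the affine function
$U(\pi')=\sum_e\sum_o\pi'_{e,o}C_e(o)$. Proposition~\ref{prop:cert}(ii) gives
$U(\pi)\le0$. Let $\pi'_e=(1-\varepsilon)\one_{\bo(e)}$, so that
$\pi'\in\mathcal K$. Averaging (iii) for $\bo$ and for $\zero$ gives
\[
U(\pi')\ge(1-\varepsilon)\alpha f(\bo)+0.43f(\zero)-F(x(\pi)).
\]
Apply the regret bound with $D\le\sqrt{2n}$ and $L=O(M\sqrt{nk}/\varepsilon)$.
Membership in $P$ follows from (i).
\end{proof}

\begin{lemma}[A short prefix creates slack]\label{lem:prefix}
Either some prefix is optimal, or there are a prefix $\bY$ and a residual labeling
$\bo'$ of cost at most $1-\rho$ in every scaled budget, such that
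\[
f_\bY(\bo')\ge(1-4\varepsilon)\OPT-df(\bY)/H.
\]
\end{lemma}
\begin{proof}
Suppose that an optimum selects more than $H$ elements. Order them greedily by
their marginals in their optimum labels, and let $\bY$ consist of the first $H$.
Let $m_e$ be the marginal of a later element in this order. The marginals are
nonincreasing, so $m_e\le f(\bY)/H$. Any set $S$ of later elements, added to
$\bY$, has value at least $f(\bY)+\sum_Sm_e$. Thus $\sum_e\pos{m_e}\le\OPT$, and
deleting a set loses at most the sum of its $\pos{m_e}$.

Consider a resource in which the later elements cost more than $1-\rho$. If one of
them costs at least $\rho$, delete it, losing at most $f(\bY)/H$. Otherwise they
contain at least $(1-2\rho)/(2\rho)\ge1/(4\rho)$ disjoint groups with costs in
$[\rho,2\rho)$. Deleting the best choice of group loses at most $4\rho\OPT$. Take
the union of the deleted sets over the $d$ resources.
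\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Let $k\ge2$, $d\ge1$, and $\varepsilon>0$. Algorithm~1, run with a sufficiently
small constant multiple of $\varepsilon$, always returns a feasible labeling. Its
expected value is at least $(\alpha_k-\varepsilon)\OPT$. It uses at most
$\mathcal A(d,\varepsilon)(nk+1)^{\lceil1.3d\rceil+3}$ value queries, where
$\mathcal A$ does not depend on $n$ or $k$. Under one matroid constraint instead,
the same ratio is achieved with $O(n^3k^2/\varepsilon^4)$ value queries.
\end{theorem}
\begin{proof}
Take $\bY$ and $\bo'$ from Lemma~\ref{lem:prefix}, and let $n_G$ count the
elements of $\bo'$ in class $G$. Rounding costs up adds at most $\rho/2$ per
resource. So these counts form a profile whose polytope contains the selected set
of $\bo'$. Also $M\le\OPT$ for $f_\bY$. Since $\alpha d/H<0.43$,
Lemma~\ref{lem:frac} gives expected fractional value at least
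$(\alpha-O(\varepsilon))\OPT$. Step~3 does not decrease this expectation.

Now condition on $x$. The rounded labeling is infeasible only if its small
elements cost more than $B_j+\rho/2$ for some $j$. Each such cost $X_j$ has mean at
most $B_j$ and variance at most $\rho'$. The failure probability is therefore at
most $4d\rho'/\rho^2=4\varepsilon^2/d^2$. The selected big elements form a feasible
set. The selected small elements split greedily into at most $1+2\sum_jX_j$
feasible sets. Diminishing marginals and $f(\bY)\ge0$ bound the rounded value by
$(2+2\sum_jX_j)\OPT$, which has second moment $O(d^2\OPT^2)$. By Cauchy--Schwarz,
the infeasible outcomes contribute only $O(\varepsilon)\OPT$.

There are at most $(nk+1)^H$ prefixes, and Lemma~\ref{lem:frac} bounds the queries
for each prefix and profile. For a matroid, delete the loops, apply
Lemma~\ref{lem:frac} to the matroid polytope, and use swap rounding.
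\end{proof}

The other operations are projections, rounding, roots of piecewise linear
functions, and integrals of explicit rational functions. As in~\cite{source}, we
count them in an exact real-arithmetic model. Their number is polynomial for fixed
$d$ and $\varepsilon$.

\section{Oracle bounds}\label{sec:hard}
For fixed $k$, every constant ratio above $k/(2k-1)$ needs exponentially many
queries, even without constraints~\cite[Theorem~1.1]{chen}. The same holds above
$1/2$ for $k=2$~\cite{fmv,wz}. So Theorem~\ref{thm:main} is optimal for $k=2$ and
$k\ge5$. We now treat the remaining values.

\begin{theorem}[Three and four labels]\label{thm:hard}
For $k\in\{3,4\}$ there is $\varepsilon_k>0$ such that the ratio
$k/(2k-1)-\varepsilon_k$ under a cardinality constraint needs exponentially many
value queries. For $k=3$, so does every constant ratio above $221/378<0.5847$,
even without constraints.
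\end{theorem}

\subsection{Hidden blocks}
Divide the ground set into finitely many public \emph{classes}. Divide each class
uniformly at random into hidden \emph{blocks}, where block $B$ has size
$\varphi_Bn$ for a fixed rational $\varphi_B>0$. A labeling $\bs$ gives a point
$x(\bs)$, where $x_B\in\cS$ lists the label frequencies in $B$. Let $\bar x$
replace each $x_B$ by the frequencies in its class. Note that $\bar x(\bs)$ does
not depend on the hidden blocks.

A \emph{kernel} is a function $\Gamma(x)$ with two properties. Its gradient is
Lipschitz, nonincreasing, and pairwise monotone in each block. At every point with
$x=\bar x$, the vectors $\nabla_B\Gamma/\varphi_B$ agree within each class.

\begin{lemma}[Indistinguishability]\label{lem:hide}
Fix a kernel $\Gamma$ and $\varepsilon>0$. For large admissible $n$ there is a
$k$-submodular $f$, depending on the blocks, with
$|f(\bs)-\Gamma(x(\bs))|\le\varepsilon$ and $f(\zero)=\Gamma(0)$. It is nonnegative
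if $\Gamma$ is. For some constant $\zeta>0$, the output $\bs$ of any algorithm with
at most $e^{\zeta n}$ queries satisfies $f(\bs)\le\Gamma(\bar x(\bs))+\varepsilon$
with probability $1-o(1)$.
\end{lemma}
\begin{proof}
The function $\bar\Gamma(x)=\Gamma(\bar x)$ is also a kernel. It agrees with
$\Gamma$ in value and gradient where $x=\bar x$. With $D=\|x-\bar x\|^2$, the
difference $\Gamma-\bar\Gamma$ is therefore $O(D)$, and its gradient is
$O(\sqrt D)$.

For small $\varepsilon'$, choose a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$
near $0$, vanishes beyond $\varepsilon'$, and satisfies
$|D\phi'(D)|,|D^2\phi''(D)|\le\varepsilon'$. A slowly varying function of $\ln D$
has these properties. The function $(1-\phi(D))\Gamma+\phi(D)\bar\Gamma$ is within
$O(\varepsilon')$ of $\Gamma$. By the product rule, its first derivatives, and
almost everywhere its second derivatives, are within $O(\varepsilon')$ of the same
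convex combination of those of $\Gamma$ and $\bar\Gamma$.

Add $K\varepsilon'(3L-L^2)$, where $L=\sum_B\varphi_B|x_B|\le1$ and $K$ is a large
constant independent of $\varepsilon'$. The gradient is now nonincreasing, and its
pairwise sums within a block are bounded below by a positive constant. Evaluate
this function at $x(\bs)$ to define $f$. Its marginals diminish, and for large $n$
they are pairwise monotone because the gradient is Lipschitz.

For fixed $\bs$, Hoeffding's inequality for sampling without replacement gives
$\phi(D)=1$ except with probability $e^{-\Omega(n)}$. In that event $f(\bs)$ equals
the public value $\bar\Gamma+K\varepsilon'(3L-L^2)$. Fix the random bits of the
algorithm, run it on these public values, and take a union bound over its queries
and its output.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
The notation in this subsection is local.

\paragraph{A cardinality constraint.}
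The first class has $k$ equal blocks, and label $i$ is \emph{correct} in block $i$.
Let $a$ and $b$ be the fractions of this class with correct and incorrect nonzero
labels. The second class has a marked and an unmarked block, in the ratio $1:m$,
where $m$ is a large constant. Let $v$ and $u$ be their frequencies of label $1$.
Let $c$ be the number of elements of this class with a label above $1$, divided by
the size of the marked block. Put
\[
\kappa=1-\frac1k,\qquad s=\frac b\kappa,\qquad
\gamma=\kappa-\frac1{m+1},\qquad\nu=1+\frac1m.
\]
Then $\nu(\gamma+1/k)=1$. Let $G(0)=0$ and $G'(s)=(1-(1-m^{-2})s)^\gamma$ on
$[0,1]$, and extend $G$ linearly beyond $1$. For a constant $\lambda>0$, define
\begin{gather*}
Q(a,b)=\begin{cases}G(s)+\nu(a-s/k)G'(s),&a\ge s/k,\\
G(\nu(a+\gamma s)),&a\le s/k,\end{cases}\\
\Gamma=m(1-u)Q(a,b)+(1-v)G(s)+\lambda\bigl[1-(1-v)(1-u)^m\bigr]+\nu c\ \ge0.
\end{gather*}

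We check that $\Gamma$ is a kernel. In the first region, $0\le a-s/k\le1-s$ and
\[
Q_a=\nu G',\qquad\kappa Q_b=\nu\bigl[\gamma G'+(a-s/k)G''\bigr].
\]
Both are nonnegative, because $(1-s)|G''|\le\gamma G'$. Both are nonincreasing in
$a$ and $b$, because $G'',G'''\le0$ and $\gamma\ge1/k$. The same properties are
clear in the second region, and the gradients agree on the common boundary. Hence
$\nabla\Gamma$ is Lipschitz and nonincreasing. For large $m$ we have $G,Q\le\nu$, so
the term $\nu c$ gives pairwise monotonicity in the second class. Where $x=\bar x$,
we have $a=s/k$, $u=v$, and $Q=G(s)$. There
$\Gamma_a=\Gamma_b=(1-u)(m+1)G'(s)$ and $\Gamma_u=m\Gamma_v$, as required.

Make the marked block $m$ times as large as the first class, and let the
cardinality bound be the sum of their sizes. The point $a=v=1$, $b=u=c=0$ is
feasible and has value $m+1+\lambda$. For any feasible labeling, the point $\bar x$
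satisfies $s\le1$ and $U+c\le1+1/m$, where $U=(m+1)u$. Put $A=k/(2k-1)$. Since
$G(1)=A+A^2/m+O(m^{-2})$,
\[
\Gamma(\bar x)\le(m+1)A+A^2+1+\lambda(1-e^{-U})-(1+A)U+O(1/m).
\]
Choose $\lambda=(1+A)/(1-A)$. The main term is then largest at $e^{-U}=1-A$, so
\[
\Gamma(\bar x)-A(m+1+\lambda)\le1+A^2-(1+A)\ln\frac1{1-A}+O(1/m).
\]
The constant on the right is below $-0.1$ for $A=3/5$ and below $-0.004$ for
$A=4/7$. Fix a large $m$ and apply Lemma~\ref{lem:hide}.

\paragraph{Three labels without constraints.}
Use one class with two equal blocks, whose correct labels are $1$ and $2$. Let
$a,b,c$ be the fractions with the correct label, the other label in $\{1,2\}$, and
label $3$. Let $P(0)=Q(0)=0$ and
\[
P'(u)=\begin{cases}(3\sqrt{1-u}-1)/2,&u\le5/9,\\ 9(1-u)/8,&u\ge5/9,\end{cases}
\qquad Q'(c)=\frac{\pos{1-3c}}2.
\]
Put $\Gamma=P(2b)+(a-b)P'(2b)+Q(c)$ for $a\ge b$, and $\Gamma=P(a+b)+Q(c)$
otherwise. The function $P''$ is Lipschitz, nonincreasing, and at most $-3/4$. For
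$a\ge b$ and $u=2b$,
\[
\Gamma_a=P'(u),\qquad\Gamma_b=P'(u)+2(a-b)P''(u),\qquad a-b\le1-u-c.
\]
Thus the gradient is Lipschitz and nonincreasing, and $\Gamma_a=\Gamma_b$ at
$a=b$. Only $\Gamma_b$ can be negative. The inequality $P'+(1-u)P''\ge0$ gives
$\Gamma_a+\Gamma_b\ge0$. The inequalities $P'+2(1-u)P''\ge-1/2$ and
$-2cP''\ge3c/2$ give $\Gamma_b+\Gamma_c\ge0$. So $\Gamma$ is a nonnegative kernel.
It equals $1$ at $a=1$, whereas
\[
\Gamma(\bar x)\le\max_c\,[P(1-c)+Q(c)]=\frac{29}{54}+\frac1{21}=\frac{221}{378},
\]
with the maximum at $c=4/21$. Lemma~\ref{lem:hide} completes the proof.\qed

\begin{remark}[Nonnegativity is needed]\label{rem:sign}
On the second class of the first construction alone, consider the kernel
$\lambda[1-(1-v)(1-u)^m]-v-mu+c$. It vanishes at $0$ but takes negative values.
With the size of the marked block as the budget, its hidden value is $\lambda-1$.
As $m\to\infty$, its best public value tends to $\lambda-1-2\ln(\lambda/2)$. For
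$\lambda=4.3$, the ratio is below $0.537<7/13$. So for $3\le k\le7$, no proof of
Theorem~\ref{thm:main} can use nonnegativity only at the empty labeling.
\end{remark}

\section{Conclusion}
With at least five labels, a fixed number of knapsacks or one matroid does not
change the approximation threshold, and neither does the lack of monotonicity. The
threshold is $k/(2k-1)$, and it is approached with a query exponent independent of
the accuracy. With fewer labels this formula fails.

Two questions remain. One is to find the thresholds for $k=3$ and $k=4$. The other
is to reach the same ratios with a combinatorial algorithm.

\appendix
\section{Proofs of the local rules}\label{app:rules}
\subsection{Proof of Lemma~\ref{lem:rule}}
For a parameter $\lambda$, put
\[
u=\frac{\lambda\delta}{1-t+tp},\qquad h=\frac{(1-p)tu+c}{1-tp},\qquad
q=\frac{\lambda\pi^\circ+b}{1-t}+u\one_1+h\ell.
\]
Then $|q|=\lambda\sigma+|b|/(1-t)+c/(1-tp)$, where
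\[
(1-t)\sigma=y+\frac{t\delta X}{1-t+t^2p(1-p)},\qquad X=(1-t)(1-2p)-tp(1-p).
\]
We claim that $\sigma\le\sigma^*:=J/(1+tJ)$. A direct calculation gives
\[
(1-t)\sigma^*=y+\frac{t\theta(1-t-ty)}{1-t+t^2\theta}.
\]
The claim is clear if $\delta=0$, and also if $p\ge1/2$, since then $X\le0$.
Otherwise $p=\delta+\eta$, $y=\delta+2\eta$, and
$\theta=\delta(1-2\delta)\le p(1-p)$. The claim then follows from
\[
(1-2\delta)(1-t-ty)-X=\eta(2-3t-t\eta)+t(\delta^2+2\delta\eta)\ge0,
\]
where we used $t\le4/7$ and $\eta\le1/2$.

In particular $t\sigma<1$, so $\lambda=a+t|q|$ has a unique solution. At
$\lambda_0=a(1-t+tp)/(1-t-t\eta)$, the assumption on $c$ gives $h\ge0$. Thus
$|q|\ge\lambda_0y/(1-t+tp)$ and $a+t|q|\ge\lambda_0$. The solution is therefore at
least $\lambda_0$. This gives $h\ge0$ and~\eqref{eq:uh}. Substituting
$\sigma\le\sigma^*$ and $\lambda=a+t|q|$ into the formula for $|q|$
gives~\eqref{eq:mass}.

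For pairwise monotone $v$, we have $q\cdot v\ge uv_1+hv_\ell$. This is at least
both $uv_1$ and $-(u-h)v_\ell$, which proves the covering property. Finally,
\[
\sum_o\pi_o\chi_o=|q|\pi-pu\one_1+(1-p)(u-h)\ell,\qquad
(1-t)h-t(1-p)(u-h)=c.
\]
So the left side of~\eqref{eq:identity} is $(\lambda-t|q|)\pi+b+c\ell$.\qed

\subsection{Proof of Lemma~\ref{lem:dense}}
For a level $\zeta\ge0$, put $q_i=\max\{\pi_i/(\kappa+\pi_i),\zeta\}$, $q_0=0$, and
$\sigma=|q|$. Define surpluses $s_i=(\kappa+\pi_i)q_i-\pi_i\ge0$. Let $j(o)=1$ for
$o\ne1$ and $j(1)=2$, and define excesses
\[
X_o=\pos{2q_{j(o)}+q_o-\sigma}.
\]
The vector $q-q_o\one_o-X_o\one_{j(o)}$ is balanced. If $q_{j(o)}=\zeta$, then all
labels other than $o$ have equal mass, so $X_o=0$. Hence $X_o>0$ implies
$s_{j(o)}=0$.

Suppose that $S:=|s|-\sum_o\pi_oX_o$ vanishes. Put
$\chi_o=(\sigma-q_o)\one_o+X_os/|s|$; if $s=0$, replace $s/|s|$ by $\one_3$. These
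vectors cover $q$, since $-v_{j(o)}\le v_i$ for $i\ne j(o)$. They also satisfy the
required identity. At $\zeta=0$ we have $S\le0$, and concavity gives
\[
\sigma\le\frac{y}{\kappa+y/k}\le\frac{y}{\kappa+(1-\kappa)y}
\le\frac{5y}{4+y}\le\frac{1+4y}5.
\]
By continuity, it suffices to prove $S\ge0$ at a level with
$\sigma=(1+4y)/5\in[0.6,1]$.

Put $D=\sigma-2q_1$. Then
\[
S=\kappa\sigma-y+p\min\{q_1,\sigma-2q_2\}+\sum_{o\ne1}\pi_o\min\{q_o,D\},
\qquad\kappa\sigma-y\ge0.25-0.45\sigma.
\]
If $D\ge q_2$, all excesses vanish and $S\ge0$. So assume $D<q_2$, which gives
$s_1=0$. Let $\psi(q)=0.8q/(1-q)$, and note that $s_i=0$ implies
$\pi_i\ge\psi(q_i)$. We will use
\begin{equation}\label{eq:quad}
0.25-0.45\sigma+\frac{0.48\sigma^2}{3-\sigma}
=\frac{0.93\sigma^2-1.6\sigma+0.75}{3-\sigma}>0.
\end{equation}

\emph{Case 1: $D\le0$.} The tangent to $p/(0.8+p)$ at $0.4$ gives
$q_1\le(1+5p)/9$. Hence $\sigma\le2q_1$ forces $p\ge0.72y-0.02$. If $X_1>0$, the
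tangent at $0.2$ gives $q_2\le0.04+0.8(y-p)$, and so
$X_1\le0.8y-47p/45-2/225\le0.06$. Using $pq_1=p-\kappa q_1$,
\begin{align*}
S&=\kappa(\sigma-q_1)-y+p-pX_1+(1-p)D\\
&\ge0.25+0.94p+\sigma(0.55-p)-q_1(2.8-2p)\\
&\ge1.1p^2-0.4p-0.07+\sigma(0.55-p).
\end{align*}
At $\sigma=0.6$ and $\sigma=1$, this equals $1.1p^2-p+0.26$ and
$1.1p^2-1.4p+0.48$. Both have negative discriminant, so $S>0$.

\emph{Case 2: $D>0$ and $X_1=0$.} Here $\sigma/3<q_1<\sigma/2$. Let $Y$ be the
total belief on the labels with $q_i\ge D$. We claim that
$Y\ge\psi(q_1)+\psi(D)$. If $s_2=0$, labels $1$ and $2$ suffice. Otherwise all
labels count, so $Y=y\ge0.8\sigma$. The right side of the claim is convex in $q_1$
and at most $0.8\sigma$ at both endpoints, so the claim holds. Since $q_1\ge D$ and
$p\ge\psi(q_1)$, Cauchy--Schwarz gives
\[
pq_1+(Y-p)D\ge\frac{0.8q_1^2}{1-q_1}+\frac{0.8D^2}{1-D}
\ge\frac{0.8\sigma^2}{5-4q_1-D}\ge\frac{0.48\sigma^2}{3-\sigma}.
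\]
Now~\eqref{eq:quad} gives $S>0$.

\emph{Case 3: $D>0$ and $X_1>0$.} Here $q_i\le\pi_i/(0.8+\pi_i)$ for $i=1,2$. Put
$Y=\pi_1+\pi_2$. Then
\[
\pi_1q_2+\pi_2q_1\le\frac{\pi_1\pi_2(1.6+Y)}{0.64+0.8Y+\pi_1\pi_2}
\le\frac{Y^2}{1.6+Y},
\]
and therefore
\[
S\ge0.25-0.45\sigma+Y\sigma-\frac{2Y^2}{1.6+Y}.
\]
This bound is concave in $Y$. From
$\sigma<q_1+2q_2\le\frac32(q_1+q_2)\le3Y/(1.6+Y)$ we get
$1.6\sigma/(3-\sigma)<Y\le y$. At the lower endpoint, the last two terms sum to
$1.6\sigma^2/(9-3\sigma)$, and~\eqref{eq:quad} applies. At $Y=y$, the bound equals
\[
\frac{0.16}{1.6+y}\bigl[5y(y-0.8)^2+2.5y^2-3.8y+1.6\bigr]>0.\qquad\qed
\]

\section{Mass bounds}\label{app:mass}
We prove Lemma~\ref{lem:mass} by showing that $X:=\ln((1-y)/r(0))\le0$. In Stage~3,
$\ln r$ decreases at rate $|q|/r$. For light and medium elements, this rate is
nonnegative, is defined for all $t\le5/9$, and does not depend on $\alpha$. We may
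therefore integrate it over all of $[0,5/9]$. Put
\[
L_j(y)=\int_0^{5/9}\frac{t^j\dd t}{1-t-ty},\qquad A(y)=yL_0(y)+\ln(1-y).
\]
The closed forms
\[
L_0=\frac1{1+y}\ln\frac9{4-5y},\qquad L_1=\frac{L_0-5/9}{1+y},\qquad
L_2=\frac{L_1-25/162}{1+y}
\]
give the following values, to six decimal places.
\begin{center}\small
\begin{tabular}{@{}llrr@{}}
\toprule
& Power series & $y=0.28$ & $y=0.5$\\
\midrule
$L_0$ & $0.810930+0.439070y+\cdots$ & $0.970088$ & $1.194506$\\
$L_1$ & $0.255375+0.183695y+\cdots$ & $0.323854$ & $0.425967$\\
$L_2$ & $0.101054+0.082641y+\cdots$ & $0.132448$ & \\
$A$ & $-0.189070y-0.060930y^2+\cdots$ & $-0.056879$ & $-0.095894$\\
\bottomrule
\end{tabular}
\end{center}
All omitted coefficients are nonnegative. This is clear for $L_j$. The coefficient
of $y^{j+1}$ in $A$ is $\int_0^{5/4}s^j(1+s)^{-1}\dd s-1/(j+1)$. It exceeds $0.008$
for $j=2$, and it is positive for $j\ge3$ because $(5/4)^4>9/4$. We also use
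\begin{equation}\label{eq:amp}
1+tJ=\frac{1-t+t^2\theta}{1-t-ty}\le\frac{1.087(1-t)}{1-t-ty}\qquad(t\le5/9).
\end{equation}

\subsection{Medium elements}
For an element that is not light, \eqref{eq:mass} and~\eqref{eq:amp} give
\begin{equation}\label{eq:medium}
\frac{|q|}r\le(1+\gamma't)J+(1+tJ)\frac{\gamma'ty}{1-t}
\le\frac{y+t(0.1304+0.16y)}{1-t-ty}.
\end{equation}
Thus a medium element has $X\le B(y):=A+(0.1304+0.16y)L_1$. The table gives
$B(0.28)<0$ and $B(0.5)<-0.006$. By the power series, $B+0.061y^2$ is convex. Hence
on $[0.28,0.5]$,
\[
B(y)\le(y-0.28)\bigl[-0.006/0.22+0.061(0.5-y)\bigr]\le0.
\]

\subsection{Heavy elements}
Put $\Lambda=\alpha-t_1$, so that $\Lambda/\alpha\le(y-0.44)/(1+y)$. In Stage~2 we
have $a\le1.063\Lambda$, $|b|/\kappa\le0.08y\Lambda$, and
$|q|/(1-|q|)\le(y+1/4)/(1-y)$. By~\eqref{eq:heavy},
\begin{align*}
\frac{1-y}{r_1}
&\le1-y+\frac\Lambda\alpha\bigl[(y+\tfrac14)(1.063+0.08y)+0.08y(1-y)\bigr]\\
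&\le\frac{1-y^2+(y-0.44)(1.163y+0.266)}{1+y}\le\frac{0.801}{1+y}.
\end{align*}
The last numerator is convex, so it suffices to check it at $y=1/2$ and $y=1$.

Put $s=1/(1+y)$. The integral of~\eqref{eq:medium} over $[0,0.8s]$ is at most
\[
(1-s)\ln5+0.16s(\ln5-0.8)\le1.6095-1.4799s.
\]
Since $\ln s-1.4799s\le-1-\ln1.4799$, we obtain
$X\le\ln0.801+0.6095-\ln1.4799<-0.004$.

\subsection{Light elements}
Here $0\le\delta\le y\le0.28$. Whenever $\beta>0$, we have $\nu=2\eta$ and
$p=y-\nu/2$.

\paragraph{Stage 3.}
The input satisfies $|b|\le0.078rt\nu/(1-t)$. By~\eqref{eq:mass},
\[
\frac{|q|}r\le(1+\gamma't)J+(1+tJ)\frac{0.078t\nu}{(1-t)^2}
-\beta(1-y)\frac{(1+tJ)w}{1-tp}.
\]
The integral of the first term, plus $\ln(1-y)$, is
$A+\gamma'yL_1+\theta(L_1+\gamma'L_2)$. Bounding the tails of the power series at
$y=0.28$ gives
\begin{align*}
A+\gamma'yL_1&\le-0.1695y-0.0468y^2+0.055y^3,\\
L_1+\gamma'L_2&\le0.2632+0.1901y+0.227y^2.
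\end{align*}
By~\eqref{eq:amp}, the second term integrates to at most
\[
0.078\cdot1.087\,\nu\,\frac{L_0(0.28)-L_0(0)}{0.28}\le0.049\nu.
\]
For the third term, give $t$ the density $w/\bar\omega$ on $[0,5/9]$, and put
$s=t/(1-t)$. The series coefficients show that $\E s\ge0.719$, $\E t\ge0.395$, and
$\E[ts]\ge0.323$. The three factors of
\[
\frac{1+tJ}{1-tp}=(1+\theta ts)\cdot\frac1{1-ys}\cdot\frac1{1-pt}
\]
are positive and nondecreasing in $t$. By Chebyshev's integral inequality and
Jensen's inequality, the subtracted integral is at least
\[
\frac{\beta\bar\omega(1-y)(1+0.323\theta)}{(1-0.719y)(1-0.395p)}
\ge\beta\bar\omega\,\frac{1+0.323\theta}{1+0.22\nu}
\ge\beta\bar\omega(1+0.323\theta-0.23\nu).
\]

\paragraph{Stage 1.}
The product $(1-\alpha)W(\alpha)$ increases on $[1/2,5/9]$, so $N$ is smallest at
$\alpha=5/9$. It follows that
\[
t_0\le0.5604,\qquad\frac{t_0}{1-t_0}\le1.275,\qquad
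\frac{t_0^2}{1-t_0}\le0.715,\qquad\frac{\gamma'\alpha^2}{2N}\le0.01191.
\]
We have $|b|=t_0\omega\beta\nu$ and
$c=\delta\gamma'\alpha^2/(2N)+\beta\omega t_0(1-p-\kappa\delta)$.
By~\eqref{eq:mass}, the mass $\xi$ added in Stage~1 satisfies
\[
\xi\le\frac{1+0.715\theta}{1-1.275y}\left[1.275\beta\bar\omega\nu
+\frac{0.01191\delta+0.5604\beta\bar\omega(1-1.8y+1.3\nu)}{1-0.5604y}\right].
\]
Put $\Pi=(1-1.275y)(1-0.5604y)$. On our range,
\[
\Pi\ge0.5421,\qquad1-1.8y\le1.001\Pi,\qquad
1/\Pi\le1+1.8354y+4.22y^2,\qquad\theta\le y\Pi.
\]
For the last bound, use $\theta\le y(1-2y)$ if $y\le1/4$, and $\theta\le1/8$
otherwise. Hence
\[
\xi\le0.01191\delta(1+2.551y+4.22y^2)+\beta\bar\omega(0.561+0.402\theta+3.63\nu).
\]
Since $\delta+\nu\le0.28$, this gives $\xi\le0.032$, and so
$-\ln(1-\xi)\le1.017\xi$.

\paragraph{The total.}
Adding the two stages gives $X\le B(y,\delta)$, where
\begin{align*}
B(y,\delta)={}&-0.1695y-0.0468y^2+0.055y^3+\theta(0.2632+0.1901y+0.227y^2)+0.049\nu\\
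&+\delta(0.0122+0.031y+0.052y^2)-\beta(0.0082-0.002\theta-0.076\nu).
\end{align*}
Here $\theta$ and $\beta$ depend only on $\delta$, and $\nu=y-\delta$. Using
$\theta\le1/8$, $\beta\le1$, and $\delta\le y\le0.28$, we get
\[
\partial_yB\le-0.0207-0.0058y+0.269y^2<0.
\]
It therefore suffices to take $y=\delta$. Expanding $\theta=\delta-2\delta^2$ and
dropping the negative cubic and quartic terms gives
\[
B(\delta,\delta)\le0.1079\delta-0.3561\delta^2-0.0082\beta.
\]
If $\beta=13.3\delta$, this is nonpositive because $13.3\cdot0.0082>0.1079$. If
$\beta=1$, it is negative because $0.1079^2/(4\cdot0.3561)<0.00818$.\qed

\section*{AI assistance}
This manuscript was written by an AI model. Its numerical constants were evaluated
from the closed forms displayed above and have not been checked by software.

\end{document}
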